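# On Learning Stable Transport from Logarithmically Many Structured Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk certificates for structured prediction improve with the size $d$ of an example if the data come from a stable Knothe–Rosenblatt rearrangement. Whether such a data model can itself be learned was left open. We prove that it can, from $O(\log d)$ examples, to any fixed Wasserstein error per coordinate. No smoothness, Markov property or parametric form is assumed, and neither the dependency matrix nor the order of the variables is known. If the row sums of the dependency matrix have root mean square at most $K$, the required number of examples lies between $e^{\Omega(K)}\log d$ and $e^{O(K\log K)}\log d$. If the matrix is known, it is bounded independently of $d$. The learned model certifies all stable predictors at once, without a prior or complexity term. The proof shows that stable rearrangements and generators of bounded degree describe the same distributions, up to small error per coordinate.

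## 1. Introduction

### 1.1. Overview

A segmented image carries many labels, but they are dependent. London, Huang and Getoor [16] showed that a risk bound can nevertheless decay with the number $d$ of variables in an example. Boll and Schnörr [5] base such a bound on a generative model. They write the data distribution as a Knothe–Rosenblatt (KR) rearrangement of a product measure, and record in a matrix $D$ how much a change of one variable moves each later variable. Their favourable regime is

$$\|D\mathbf 1\|_2\le K\sqrt d. \tag{1}$$

The first limitation they name is that the rearrangement is unknown. They ask how close a transport learned from data is to the true distribution, and call for a non-asymptotic theory.

The question is delicate because structured examples are scarce. Component $j$ of the rearrangement is an unknown function of $j$ variables, and the usual nonparametric bounds need exponentially many examples. Even polynomially many would defeat the purpose of a theory built for a few large examples.

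We show that (1) is enough to learn the distribution. Let $m^*(d,K,\varepsilon)$ be the least number of examples from which every distribution satisfying (1) can be estimated to Wasserstein error $\varepsilon$ per coordinate, with probability $2/3$. For $\varepsilon\le10^{-4}$, large $d$ and $10\le K\le\sqrt d$, we prove

$$c\,2^{K/10}\log d\ \le\ m^*(d,K,\varepsilon)\ \le\ e^{C_\varepsilon K\log K}\log d. \tag{2}$$

For fixed $K$ and $\varepsilon$, the reason is as follows. A stable rearrangement has an approximate description of $O(d\log d)$ bits. One example distinguishes two well-separated descriptions with error probability $e^{-\Omega(d)}$. The two factors of $d$ cancel.

### 1.2. Related Work

The certificates of [5, 16] use dependency matrices to obtain concentration of measure; see also [15]. Uniform convergence from one weakly dependent example was studied in [9], and the optimal rate for VC classes under Dobrushin's condition was recently found in [8]. These bounds pay for the complexity of the hypothesis class and do not estimate the joint distribution.

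Rates for triangular flows [12] and for Wasserstein density estimation [17] rely on smoothness and deteriorate with $d$ when smoothness is fixed. Graphical assumptions give better rates [11, 20]. Sample sizes of order $\log d$ are familiar from structure learning of Markov random fields with interactions of bounded order and strength [7, 14, 19]. Our class need not satisfy any conditional independence. For Euclidean Lipschitz functions, [4] obtains polynomial sample sizes in regression. Proposition 9 shows that Euclidean stability cannot give (2). The closest result in spirit is due to Ornstein and Weiss [18], who recover a stationary Bernoulli process from one sample path in the $\bar d$-distance. We assume neither stationarity nor a geometry on the variables.

Several tools are borrowed. Friedgut [10] proved that Boolean functions of small total influence essentially depend on few variables, and we use a spectral refinement by Kelman et al. [13]. Versions for Lipschitz maps between cubes and tori appear in [2, 3], which are the closest precedents for Theorem 4(a). The passage from monotone functions to binary digits follows [6]. Our estimator is a minimum distance estimator in the sense of Yatracos [21].

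### 1.3. Contribution, Organization

- We show that stable KR-rearrangements and generators of bounded degree approximate each other (Theorem 4). Approximate stability therefore does not depend on the order of the variables.
- We prove the upper bound in (2) as an oracle inequality valid for every data distribution. It gives a certificate for all stable predictors and extends to mixtures (Theorem 6).
- We show that it covers binary fields with bounded pairwise influence (Proposition 7).
- We prove the lower bound in (2), and show that concentration alone requires $\Omega(d)$ examples (Theorem 8 and Proposition 9).

**Organization.** Sections 2 and 3 introduce the setting. Section 4 contains the main results and Section 5 the lower bounds. Sections 6 and 7 discuss limitations and conclude. Longer proofs are in Appendix A, and Appendix B supplies the Fourier-analytic input.

**Basic Notation.** Write $[d]=\{1,\dots,d\}$, and $u^{[i]}$ for the first $i$ entries of $u$. Throughout, $d\ge2$ and $U$ is uniform on $(0,1)^d$. We abbreviate $\nu f=\int f\,d\nu$. The constants $c,C$ are absolute and $C_\varepsilon$ depends only on $\varepsilon$. Their values may change between occurrences.

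## 2. Wasserstein Distance and Generalization

We list all scalar inputs and labels of an example in one vector $z=(x,y)\in[0,1]^d$. The data $Z^{(1)},\dots,Z^{(m)}$ are drawn independently from $\mu$.

**Definition 1 (Stable function).** A function $f\colon[0,1]^d\to\mathbb R$ is *$\Lambda$-stable* if $|f(z)-f(z')|\le\frac\Lambda d\|z-z'\|_1$ for all $z,z'$.

In the terminology of [5], all local oscillations of $f$ are at most $\Lambda/d$. The Wasserstein distance per coordinate is

$$W(\mu,\nu)=\min_{Z\sim\mu,\,Z'\sim\nu}\frac1d\,\mathbb E\|Z-Z'\|_1=\max_{f\ 1\text{-stable}}(\mu f-\nu f), \tag{3}$$

where the second equality is Kantorovich duality.

Let $\mathcal H_\Lambda$ be the class of all predictors $\phi$ whose structured loss $z\mapsto L(\phi(x),y)$ is $\Lambda$-stable. For example, let $x,y\in[0,1]^{d/2}$ and let $L$ be the mean absolute error. Then every predictor with $\ell^1$-Lipschitz constant $\lambda\ge1$ belongs to $\mathcal H_{2\lambda}$. For a distribution $\zeta$ on predictors, put

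$$\mathcal R_\nu(\zeta)=\mathbb E_{\phi\sim\zeta}\,\mathbb E_{(X,Y)\sim\nu}L(\phi(X),Y).$$

The true risk is $\mathcal R_\mu$. By (3), every $\zeta$ on $\mathcal H_\Lambda$ satisfies

$$|\mathcal R_\mu(\zeta)-\mathcal R_\nu(\zeta)|\le\Lambda\,W(\mu,\nu). \tag{4}$$

Empirical risk is not uniformly accurate on this class. Take $X,Y$ independent and uniform on $\{0,1\}^n$, with $d=2n$ and $m\le e^{n/20}$. With probability tending to one, the training inputs are more than $n/4$ apart. The predictor

$$\phi(x)=\tfrac12\mathbf 1+\sum_{k}\big(Y^{(k)}-\tfrac12\mathbf 1\big)\Big(1-\tfrac8n\|x-X^{(k)}\|_1\Big)_+$$

then belongs to $\mathcal H_8$. Its empirical risk is $0$ and its true risk is $1/2$. We therefore apply (4) to a learned model $\nu$.

## 3. Triangular Measure Transport

A *KR-rearrangement* is a measurable map $T\colon(0,1)^d\to[0,1]^d$ such that $T_i$ depends only on $u^{[i]}$ and is nondecreasing in $u_i$. Other product reference measures reduce to the uniform one by composition with quantile functions. We allow the law of $T(U)$ to have atoms, so discrete labels are included.

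**Definition 2 (Mean dependency matrix).** Let $D$ be nonnegative and upper triangular, with unit diagonal. It is a *mean dependency matrix* of $T$ if, for all $i<j$, there is a measurable function $L_{ij}\ge0$ with $\mathbb E\,L_{ij}(U^{[i-1]})\le D_{ij}$ and

$$\mathbb E_\tau\big|T_j(v,s,\tau)-T_j(v,s',\tau)\big|\le L_{ij}(v)\,\big|T_i(v,s)-T_i(v,s')\big| \tag{5}$$

for all $v\in(0,1)^{i-1}$ and $s,s'\in(0,1)$. Here $\tau$ is uniform on $(0,1)^{d-i}$.

For constant $L_{ij}$, this is the hypothesis of [5, Proposition 6], imposed on all pairs of prefixes. We need only the average of $L_{ij}$ over prefixes. We use no result of [5].

Let $\mathcal S(D)$ be the set of laws of $T(U)$ for which $D$ is a mean dependency matrix of $T$. Let $\mathcal S_d(K)$ be the set of laws which, after some permutation of the coordinates, belong to $\mathcal S(D)$ for some $D$ satisfying (1). We compare these classes with a finite one.

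**Definition 3 (Local generator).** Let $\omega$ consist of independent fair bits indexed by $[d]\times[J]$, and write $\chi_S(\omega)=\prod_{a\in S}(-1)^{\omega_a}$. A map $G=(G_1,\dots,G_d)$ is *$J$-local* if there are sets of bits $N_1,\dots,N_d$ such that:

1. each $N_j$ has at most $J$ elements, and each bit belongs to at most $J$ of these sets;
2. each $G_j$ is obtained by clipping to $[0,1]$ a sum of at most $J$ terms $\alpha_S\chi_S$, with $S\subseteq N_j$ and $\alpha_S\in J^{-1}\mathbb Z\cap[-1,1]$.

The set of laws of $G(\omega)$ is denoted by $\mathcal G_d(J)$.

There are at most $(2dJ)^J$ choices of $N_j$, and then at most $(2^J(2J+1))^J$ choices of $G_j$. Hence

$$\log|\mathcal G_d(J)|\le d\,(J\log d+3J^2). \tag{6}$$

If the sets $N_j$ are prescribed, the bound becomes $3dJ^2$.

## 4. Risk Certificate from a Learned Transport

The argument has three steps:

1. replace a stable rearrangement by a local generator (Theorem 4);
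2. select a local generator from data (Proposition 5);
3. transfer risk through (4) (Theorem 6).

**Theorem 4 (Stable transport is local).** *Let $\varepsilon\in(0,1)$ and $K\ge2$.*

*(a) There is $J\le e^{C_\varepsilon K\log K}$, depending only on $K$ and $\varepsilon$, such that every member of $\mathcal S_d(K)$ is within $W$-distance $\varepsilon$ of $\mathcal G_d(J)$. For a given $D$ satisfying (1), the same sets $N_j$ serve all members of $\mathcal S(D)$.*

*(b) Conversely, let $\nu\in\mathcal G_d(J)$ for any $J$, let $d\ge1/\varepsilon$, and fix any order of the coordinates. Then $\nu$ is within distance $2\varepsilon$ of the law of a KR-rearrangement in that order which satisfies (5) with constants $L_{ij}$. All row and column sums of its dependency matrix are at most $1+JB2^B$, where $B=\lceil J/\varepsilon\rceil$.*

The proof is in Appendix A. Monotonicity makes the influence of the $b$-th binary digit of $U_i$ decay like $2^{-b}$. The column sums of $D$ then limit how many digits an output needs, and the row sums limit how many outputs need a given digit.

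Now let $\mathcal G$ be a finite family of laws. For each ordered pair of its members, fix a function attaining the maximum in (3). Let $\mathcal F$ be the set of these functions, and define

$$\widehat\nu\in\operatorname*{arg\,min}_{\nu\in\mathcal G}\Delta(\nu),\qquad \Delta(\nu)=\max_{f\in\mathcal F}\Big|\nu f-\frac1m\sum_{k\in[m]}f(Z^{(k)})\Big|. \tag{7}$$

**Proposition 5 (Selection among local generators).** *Suppose each member of $\mathcal G$ is a mixture of at most $q$ members of $\mathcal G_d(J)$. For every $\mu$ and $t>0$,*

$$W(\mu,\widehat\nu)\le3\min_{\nu\in\mathcal G}W(\mu,\nu)+6t$$

*except with probability at most*

$$(2^q+1)\,e^{-2mt^2}+2|\mathcal G|^2\,e^{-2mdt^2/J^2}. \tag{8}$$

*Proof.* Let $\nu^*$ attain the minimum, with value $w$. Independently for each $k$, couple $Z^{(k)}$ optimally with $\widetilde Z^{(k)}\sim\nu^*$. Adjoin the mixture label and the bits that generate $\widetilde Z^{(k)}$. We bound $\Delta(\nu^*)$ by three contributions.

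First, Hoeffding's inequality gives $\frac1{md}\sum_k\|Z^{(k)}-\widetilde Z^{(k)}\|_1\le w+t$, except with probability $e^{-2mt^2}$. On this event, replacing $Z^{(k)}$ by $\widetilde Z^{(k)}$ changes the sample mean of any $1$-stable function by at most $w+t$.

Second, condition on the labels and fix $f\in\mathcal F$. A bit $a$ that is read by $n_a$ outputs changes $\frac1m\sum_kf(\widetilde Z^{(k)})$ by at most $n_a/(md)$. Within each example, $\sum_an_a^2\le J\sum_an_a\le J^2d$. By McDiarmid's inequality, the sample mean is within $t$ of its conditional expectation, except with probability $2e^{-2mdt^2/J^2}$. We take a union bound over $\mathcal F$, which has at most $|\mathcal G|^2$ elements.

Third, apply Hoeffding's inequality to each set of labels. The empirical label distribution is within total variation $t$ of the mixture weights, except with probability $2^qe^{-2mt^2}$. A $1$-stable function has range of length at most one. On this event, the conditional expectation above is therefore within $t$ of $\nu^*f$ for all $f\in\mathcal F$.

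Together, $\Delta(\nu^*)\le w+3t$. Since $\mathcal F$ contains the maximizer for the pair $(\widehat\nu,\nu^*)$,

$$W(\widehat\nu,\nu^*)\le\Delta(\widehat\nu)+\Delta(\nu^*)\le2w+6t.$$

The triangle inequality completes the proof. ∎

In (8), the size of $\mathcal G$ competes with $md$ rather than $m$. Concentration was needed only for the approximating generators, so $\mu$ itself is arbitrary. This gives the main result.

**Theorem 6 (Learning and certification from few examples).** *Let $K\ge2$ and $\varepsilon,\delta\in(0,\frac12)$. Consider one of the following model classes $\mathcal S$ and sample sizes.*

*(a) $\mathcal S=\mathcal S_d(K)$ and $m\ge e^{C_\varepsilon K\log K}\log(d/\delta)$.*

*(b) $\mathcal S=\mathcal S(D)$ for a given $D$ satisfying (1), and $m\ge e^{C_\varepsilon K\log K}\log(1/\delta)$.*

*(c) $\mathcal S$ consists of all mixtures of $q$ members of $\mathcal S_d(K)$, and $m\ge q\,e^{C_\varepsilon K\log K}\log(d/\delta)$.*

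*There is an estimator $\widehat\nu$ with the following property. For every distribution $\mu$ on $[0,1]^d$, with probability at least $1-\delta$,*

$$W(\mu,\widehat\nu)\le3\xi+\varepsilon,\qquad\text{where }\ \xi=\inf_{\mu'\in\mathcal S}W(\mu,\mu'). \tag{9}$$

*On the same event, for all $\Lambda$ and all distributions $\zeta$ on $\mathcal H_\Lambda$,*

$$|\mathcal R_\mu(\zeta)-\mathcal R_{\widehat\nu}(\zeta)|\le\Lambda\,(3\xi+\varepsilon). \tag{10}$$

*Proof.* Put $t=\varepsilon/12$ and take $J$ from Theorem 4(a) at accuracy $t$. We apply (7) to the following families.

In case (a), take $\mathcal G=\mathcal G_d(J)$. In case (b), take its subfamily with the prescribed sets $N_j$. In case (c), take all mixtures of $q$ members of $\mathcal G_d(J)$ whose weights are multiples of $1/n$, where $n=\lceil q/t\rceil$. There are at most $2^{n+q}\le e^{3q/t}$ such weight vectors, and rounding the weights costs at most $t$ in $W$.

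In each case $\min_{\nu\in\mathcal G}W(\mu,\nu)\le\xi+2t$, using joint convexity of $W$ in case (c). Proposition 5 gives error at most $3\xi+12t$.

By (6), the probability (8) is at most $\delta$ once $m\ge CqJ^4t^{-3}\log(d/\delta)$, with $q=1$ in case (a). In case (b) we have $\log|\mathcal G|\le3dJ^2$, so $m\ge CJ^4t^{-3}\log(1/\delta)$ suffices. This proves (9), and (10) follows from (4). ∎

The quantity $\mathcal R_{\widehat\nu}$ can be evaluated by simulation. Minimizing it over any subclass of $\mathcal H_\Lambda$ gives excess risk at most $2\Lambda(3\xi+\varepsilon)$, however large the subclass is. The loss and the subclass may be chosen after seeing the data.

The bad sets of [5, 16] are covered by $\xi$. If the conditional law $\mu|\mathcal B^c$ belongs to $\mathcal S$, then $\xi\le\mu(\mathcal B)$. The learner need not know $\mathcal B$ or remove bad examples. Case (c) allows a global variable, such as the type of scene, that affects every coordinate and destroys concentration.

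The theorem also applies to distributions that are not presented as a transport.

**Proposition 7 (Fields with bounded pairwise influence).** *Let $\mu$ have full support on $\{0,1\}^d$. Suppose that for every $I\subseteq[d]$ and all $\tau,\tau'\in\{0,1\}^I$ differing at one site,*

$$\sum_{j\notin I}\big|\mu(Z_j=1\mid Z^I=\tau)-\mu(Z_j=1\mid Z^I=\tau')\big|\le\kappa. \tag{11}$$

*Then, for each $\varepsilon\in(0,1)$, $\mu$ is within distance $\varepsilon$ of $\mathcal S_d(e^{3\kappa/(2\varepsilon)})$. Consequently, $O_{\kappa,\varepsilon}(\log(d/\delta))$ examples suffice to learn $\mu$ to error $4\varepsilon$.*

Condition (11) is the $\ell^\infty$ form of spectral independence [1]. By Dobrushin's comparison theorem, it holds with $\kappa=\alpha/(1-\alpha)$ if each site exerts total Dobrushin influence at most $\alpha<1$. The degree and the order of the interactions are unrestricted.

## 5. Bounding the Number of Examples from Below

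The factor $\log d$ and an exponential factor in $K$ are both necessary, and they multiply.

**Theorem 8 (Lower bound).** *Let $d$ exceed an absolute constant and let $10\le K\le\sqrt d$. An estimator with error at most $10^{-4}$, with probability at least $2/3$ for every $\mu\in\mathcal S_d(K)$, needs*

$$m\ge c\,2^{K/10}\log d.$$

*There is also a matrix $D$ satisfying (1) for which the same task on $\mathcal S(D)$ needs $m\ge c\,2^{K/10}$.*

In [5], the dependency matrix serves to prove concentration. The next result shows that concentration would not have sufficed for Theorem 6, and neither would a spectral bound on the Jacobian of $T$.

**Proposition 9 (Euclidean stability does not suffice).** *There is an absolute $\varepsilon_1>0$ such that, for large even $d$, learning the laws of all KR-rearrangements with Euclidean Lipschitz constant at most $3$, to error $\varepsilon_1$ with probability $2/3$, needs $m\ge cd$. Under each of these laws, every $1$-stable function is sub-Gaussian with variance proxy $2/d$.*

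## 6. Limitations

The results concern the number of examples. The estimator (7) searches an exponentially large family, and its constants are too large for numerical certificates. We do not determine the dependence on $\varepsilon$. The gap between $K$ and $K\log K$ in (2) would close if the logarithm could be removed from Theorem 10, as the Fourier entropy–influence conjecture predicts.

A numerical value in (10) requires a bound on $\xi$. Some such assumption is unavoidable. The uniform law on $\{0,1\}^d$ and the uniform law on $2^{d/2}$ random vertices are at constant $W$-distance, yet $o(2^{d/4})$ examples cannot distinguish them.

Finally, (5) uses the coupling supplied by the transport. We do not know whether $O(\log d)$ examples suffice for the general Wasserstein matrices of [15], where each pair of conditional laws may be coupled separately.

## 7. Conclusion

The stability that makes a KR-rearrangement useful for risk certification also makes it learnable. At fixed stability and accuracy, the cost is $\Theta(\log d)$ examples when the dependency structure is unknown, and a bounded number when it is known. The learned model then certifies every stable predictor, although empirical risk needs exponentially many examples to be uniformly accurate on this class.

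## Appendix A. Full Proofs

For a function $g$ of independent fair bits, write $\widehat g(S)=\mathbb E[g\chi_S]$ and

$$I_a(g)=\mathbb E\,|g(\omega)-g(\omega^{\oplus a})|,$$

where $\omega^{\oplus a}$ has bit $a$ flipped. The *total influence* of $g$ is $\sum_aI_a(g)$. For $a\in S$ we have $\widehat g(S)=\frac12\mathbb E[(g(\omega)-g(\omega^{\oplus a}))\chi_S(\omega)]$, and so

$$|\widehat g(S)|\le\tfrac12I_a(g). \tag{12}$$

### Proof of Theorem 4

**Part (a).** The family $\mathcal G_d(J)$ is invariant under permutations of the coordinates. We may thus consider the law of $T(U)$, where $T$ has a mean dependency matrix $D$ satisfying (1). Write $U_i=\sum_{b\ge1}2^{-b}\omega_{ib}$ and regard each $T_j$ as a function of $\omega$.

*Step 1: influence of a digit.* Let $g\colon(0,1)\to[0,1]$ be nondecreasing and let $h=2^{-b}$. Flipping digit $b$ exchanges $s$ and $s+h$, where $s$ has digit $b$ equal to zero. The expected change of $g$ is therefore at most

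$$2\int_0^{1-h}\big(g(s+h)-g(s)\big)\,ds=2\int_{1-h}^1g-2\int_0^hg\le2h.$$

Apply this to $g=T_i(v,\cdot)$, use (5), and average over $v$. We obtain

$$I_{(i,b)}(T_j)\le2^{1-b}D_{ij}\qquad\text{for all }i,j,b. \tag{13}$$

For $j<i$ both sides vanish.

*Step 2: each output needs few digits.* Let $r_i=\sum_jD_{ij}$ and $c_j=\sum_iD_{ij}$. By (1) and Cauchy–Schwarz,

$$\sum_ir_i^2\le K^2d,\qquad\sum_jc_j=\sum_ir_i\le Kd.$$

Put $\eta=\varepsilon/4$ and discard the outputs $j$ with $c_j>K/\eta$. There are at most $\eta d$ of them. By (13), each remaining $T_j$ has total influence at most $2c_j\le A:=2K/\eta$.

Let $\theta$ be given by Lemma 11 for $\eta$ and $A$. For each remaining $j$, set

$$N_j=\{(i,b):2^{-b}D_{ij}\ge\theta\},\qquad\text{and let}\quad J=\Big\lceil\frac{K^2}{\eta\theta^2}\Big\rceil.$$

Then $J\le e^{C_\varepsilon K\log K}$ and $|N_j|\le c_j/\theta\le J$. Every $(i,b)\in N_j$ satisfies $2^b\le c_j/\theta\le J$, so $N_j\subseteq[d]\times[J]$. By (12) and (13),

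$$|\widehat{T_j}(S)|\ge\theta\quad\Longrightarrow\quad S\subseteq N_j. \tag{14}$$

*Step 3: each digit serves few outputs.* At most $r_i/\theta$ of the sets $N_j$ contain a digit of $U_i$. Call $i$ *heavy* if $r_i>R:=K^2/(\eta\theta)$. Discard also every $j$ for which $N_j$ contains a digit of a heavy coordinate. The number of these outputs is at most

$$\sum_{i\text{ heavy}}\frac{r_i}\theta\le\frac1{R\theta}\sum_ir_i^2\le\eta d.$$

For all discarded outputs, set $N_j=\emptyset$ and $G_j=0$. Each digit now belongs to at most $R/\theta\le J$ of the sets $N_j$. These sets depend only on $D$, $K$ and $\varepsilon$.

*Step 4: approximation.* For a retained $j$, keep the Fourier coefficients of $T_j$ of absolute value at least $\theta$. By Parseval's identity there are at most $\theta^{-2}\le J$ of them. By Lemma 11, dropping the others costs at most $\eta$ in $L^2$. Rounding the kept coefficients to multiples of $1/J$ costs at most $J^{-1/2}\le\eta$.

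Let $G_j$ be the resulting sum, clipped to $[0,1]$. Clipping does not increase the error, so $\mathbb E|T_j-G_j|\le2\eta$. By (14), $G$ is $J$-local. At most $2\eta d$ outputs were discarded, and hence

$$\frac1d\,\mathbb E\|T-G\|_1\le2\eta+2\eta=\varepsilon.$$

**Part (b).** Let $G$ generate $\nu$, number the coordinates in the given order, and put $n=\lceil\varepsilon d\rceil$. Since $nB\ge dJ$, we can identify the input bits of $G$ with distinct digits $\omega_{ib}$, where $i\le n$ and $b\le B$. Define

$$T_i(u)=2^{-B}\lfloor2^Bu_i\rfloor\quad(i\le n),\qquad T_j(u)=G_j(\omega)\quad(j>n).$$

This is a KR-rearrangement, and its law is within $n/d\le2\varepsilon$ of $\nu$.

For $i\le n$, a change of $u_i$ either leaves all outputs unchanged or changes $T_i$ by at least $2^{-B}$. For $i>n$ it has no effect. So (5) holds with $L_{ij}=2^B$ if $j>n$ and $G_j$ reads a digit of $u_i$, and with $L_{ij}=0$ otherwise. A row has at most $BJ$ such entries and a column has at most $J$. ∎

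### Proof of Proposition 7

Let $n=\lceil(1-\varepsilon)d\rceil$ and let $\pi$ be an ordering of the sites. For $r\le n$, generate site $\pi(r)$ as $\mathbf 1\{U_r>1-p_r\}$, where $p_r$ is its conditional probability of being $1$ given the earlier values. Set the remaining sites to zero. This is a KR-rearrangement in the order $\pi$, and its law is within $\varepsilon$ of $\mu$.

Fix $i\le n$. Run the procedure twice with the same $U$, forcing step $i$ to produce $0$ in one run and $1$ in the other. Let $L_{ij}(v)$ be the probability that the runs disagree at step $j$, given $U^{[i-1]}=v$. Then (5) holds. Let $M_r$ count the disagreements up to step $r$. Row $i$ of the mean dependency matrix has sum $\mathbb E[M_n\mid\pi]$. Rows $i>n$ have sum one.

Choose $\pi$ uniformly at random and reveal it one site at a time. For $i\le r<n$, the next site is uniform among $d-r>\varepsilon d$ candidates. The two current configurations are joined by $M_r$ single-site changes, and all intermediate conditionals exist by full support. By (11), the conditional probability of a new disagreement is at most $\kappa M_r/(\varepsilon d)$. Since $M_r\ge1$,

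$$\mathbb E M_{r+1}^2\le\mathbb E\Big[M_r^2+(2M_r+1)\frac{\kappa M_r}{\varepsilon d}\Big]\le\Big(1+\frac{3\kappa}{\varepsilon d}\Big)\mathbb E M_r^2.$$

As $M_i=1$, this gives $\mathbb E M_n^2\le e^{3\kappa/\varepsilon}$. By Jensen's inequality, the average of $\|D\mathbf 1\|_2^2$ over $\pi$ is at most $e^{3\kappa/\varepsilon}d$. Some ordering satisfies this bound. The learning statement follows from Theorem 6(a). ∎

### Proof of Theorem 8

We use Fano's inequality in the following form. Suppose $M$ laws are pairwise more than $2\varepsilon$ apart, and each has relative entropy at most $H$ with respect to one common law. If an estimator has error at most $\varepsilon$ with probability at least $2/3$ under each of them, then

$$mH+\log2\ge\tfrac23\log M. \tag{15}$$

*Construction.* Put $k=\lfloor K/10\rfloor$, $N=2^k$ and $p=k\lfloor d/(11k)\rfloor\ge d/22$. Fix a map $E\colon\{0,1\}^k\to\{0,1\}^{8k}$ whose values are pairwise at Hamming distance at least $2k$. It can be built greedily, because a ball of radius $2k$ contains a fraction at most $e^{-k}<2^{-k}$ of $\{0,1\}^{8k}$.

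Split $[p]$ into groups of size $k$. Let $\sigma=(\sigma_a)_{a\in\{0,1\}^k}$ be a tuple of permutations of $[p]$. The law $\mu_\sigma$ generates, in this order:

1. fair bits $x_1,\dots,x_p$;
2. for each group, an independent uniform address $a\in\{0,1\}^k$, followed by its encoding $E(a)$;
3. outputs $y_j=x_{\sigma_{a(j)}(j)}$ for $j\in[p]$, where $a(j)$ is the address of the group containing $j$;
4. zeros in the remaining $d-11p$ coordinates.

Generating each fair bit as $\mathbf 1\{u>1/2\}$ makes this a KR-rearrangement.

Flipping an address bit changes at most $9k$ later coordinates, all in its group. Flipping $x_i$ changes

$$n_i=\#\{j:\sigma_{a(j)}(j)=i\}$$

outputs. Because each $\sigma_a$ is a permutation, $n_i$ is a sum of independent indicators, one per group, and $\mathbb En_i=1$. In particular $\mathbb En_i^2\le2$. The addresses come after $x$, so (5) holds with constants $L_{ij}$ and all row sums are at most $10k\le K$. Thus $\mu_\sigma\in\mathcal S_d(K)$.

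Each $\mu_\sigma$ has relative entropy $p\log2$ with respect to the law in which $y$ is replaced by independent fair bits.

*Separation.* Suppose $\sigma_a(j)\ne\sigma'_a(j)$ for at least half of the $Np$ pairs $(a,j)$. Couple $Z\sim\mu_\sigma$ with $Z'\sim\mu_{\sigma'}$, and let $w=\mathbb E\|Z-Z'\|_1$. Call $j$ a *violation* if

$$y'_j\ne x'_{\sigma_{a'(j)}(j)}.$$

The expected number of violations is at least $p/4$. At a violation, at least one of the following holds:

- $y_j\ne y'_j$;
- $a(j)\ne a'(j)$;
- $x_i\ne x'_i$ for $i=\sigma_{a(j)}(j)$.

A group whose address differs has $k$ outputs and at least $2k$ differing code bits. The first two cases therefore account for at most $\|Z-Z'\|_1$ indices. The third accounts for $\sum_in_i\mathbf 1\{x_i\ne x_i'\}$ indices. By Cauchy–Schwarz,

$$p/4\le w+\sqrt{2pw}.$$

This forces $w>p/50$, so $W(\mu_\sigma,\mu_{\sigma'})>1/1100$.

*Counting.* There are $(p!)^N\ge(p/e)^{Np}$ tuples. At most $2^{Np}p^{Np/2}$ of them differ from a given tuple in fewer than half of the pairs. For large $p$, greedy selection gives a separated family with $\log M\ge\frac14Np\log p$. Now (15), with $H=p\log2$, yields $m\ge cN\log p$. This proves the first claim.

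*Known matrix.* Replace step 3 by $y_j=h(a(j),j)$, where $h$ is a binary table with $Np$ entries. One matrix $D$ satisfying (1) serves all tables. By greedy selection and Hoeffding's inequality, there are at least $e^{Np/8}$ tables that pairwise differ in at least a quarter of their entries.

For two such tables $h,h'$, call $j$ a violation if $y_j'\ne h(a'(j),j)$. Only the first two cases above can occur, so $w\ge p/4$. Then (15) gives $m\ge cN$. ∎

### Proof of Proposition 9

The variable $U$ is a $(2\pi)^{-1/2}$-Lipschitz image of a standard Gaussian vector. A $1$-stable function is $d^{-1/2}$-Lipschitz in the Euclidean norm. Gaussian concentration therefore gives the variance proxy $9/(2\pi d)\le2/d$.

For the lower bound, let $d=2p$. Let $A$ be a $p\times p$ matrix with entries $\pm p^{-1/2}$, rows $a_j$ and operator norm at most $3$. With $v=2u^{[p]}-\mathbf 1$, define

$$T_i(u)=u_i,\qquad T_{p+j}(u)=\frac{1+\sin\langle a_j,v\rangle}4+\frac{u_{p+j}}2\qquad(i,j\in[p]).$$

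This is a $3$-Lipschitz KR-rearrangement. Its law $\mu_A$ has relative entropy $p\log2$ with respect to the uniform law.

The norm of a uniformly random matrix with entries $\pm p^{-1/2}$ tends to $2$ in probability. For large $p$, at least half of these matrices are thus admissible. Greedy selection gives at least $\frac12e^{p^2/8}$ admissible matrices that pairwise differ in at least a quarter of their entries.

Take two of them, $A$ and $A'$, and let $h_j$ be the fraction of differing entries in row $j$. Put $s_j=\sin\langle a_j,v\rangle$ and $s_j'=\sin\langle a'_j,v\rangle$. Independence of the coordinates of $v$ gives

$$\mathbb E[s_js_j']=\tfrac12\big(\beta^{h_j}-\beta^{1-h_j}\big),\qquad\beta=\Big(\frac{\sin(2/\sqrt p)}{2/\sqrt p}\Big)^p\le e^{-2/3}.$$

Hence $\mathbb E[s_j^2-s_js_j']\ge\frac12(1-\beta^{h_j})\ge h_j/6$. The function

$$\psi(z)=\sum_{j\in[p]}z_{p+j}\sin\langle a_j,2z^{[p]}-\mathbf 1\rangle$$

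consequently satisfies $\mu_A\psi-\mu_{A'}\psi\ge\frac1{24}\sum_jh_j\ge p/96$.

On the unit cube, $\psi$ has Euclidean Lipschitz constant at most $7\sqrt p$, and $\|z-z'\|_2^2\le\|z-z'\|_1$. Therefore

$$p/96\le7\sqrt{p\,d\,W(\mu_A,\mu_{A'})},$$

which bounds $W(\mu_A,\mu_{A'})$ below by an absolute constant. Now (15) gives $m\ge cp$. ∎

## Appendix B. Additional Lemmata

We use the following spectral concentration theorem.

**Theorem 10 (Kelman, Kindler, Lifshitz, Minzer and Safra [13]).** *For every $\eta>0$ there is $C_\eta$ with the following property. If $F\colon\{0,1\}^n\to\{0,1\}$ has total influence at most $A\ge2$, then there is a family $\mathcal A$ of at most $e^{C_\eta A\log A}$ sets with*

$$\sum_{S\notin\mathcal A}\widehat F(S)^2\le\eta.$$

The result in [13] is formulated relative to the variance of $F$. The form above follows because the constant character alone suffices when the variance is at most $\eta$.

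**Lemma 11 (Small Fourier coefficients of bounded functions).** *For $\eta\in(0,1)$ and $A\ge2$, there is $\theta\in[e^{-C_\eta A\log A},\eta]$ with the following property. Every measurable $[0,1]$-valued function $g$ of countably many fair bits, with total influence at most $A$, satisfies*

$$\sum_{S:\,|\widehat g(S)|<\theta}\widehat g(S)^2\le\eta^2.$$

*Proof.* Let $g_n$ be the conditional expectation of $g$ given the first $n$ bits. By Jensen's inequality, its total influence is at most $A$. Let $V$ be uniform on $\{0,2^{-n},\dots,1-2^{-n}\}$, encoded by $n$ further bits, and put

$$F=\mathbf 1\{g_n>V\}.$$

Each original bit $a$ has $I_a(F)\le I_a(g_n)+2^{-n}$. Digit $b$ of $V$ has influence at most $2^{1-b}$. The total influence of $F$ is thus at most $A+3$.

By Theorem 10, $F$ is within $\eta/4$ in $L^2$ of a linear combination of at most $Q=e^{C_\eta A\log A}$ characters. Averaging over $V$ shows the same for $\mathbb E_VF$. This function is within $2^{-n}$ of $g_n$, and $g_n\to g$ in $L^2$.

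Taking $n$ large, we find a family of at most $Q$ sets outside which $g$ has Fourier weight at most $\eta^2/4$. Put $\theta=\eta/(2\sqrt Q)$. Within the family, the coefficients smaller than $\theta$ contribute at most $Q\theta^2=\eta^2/4$. Enlarging $C_\eta$ gives the stated lower bound on $\theta$. ∎
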